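# How Many Particles Does the Optimal Transport Ensemble Kalman Filter Need to Track a Fully Observed Signal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport ensemble Kalman filter of Taghvaei and Mehta can be run with $N\le d$ particles, where $d$ is the state dimension. Its gain then has rank $N-1$, and the transport problem places noise in the kernel of the empirical covariance. This paper asks how small $N$ can be before the mean squared error (m.s.e.) becomes unbounded in time. The signal is fully observed with noise amplitude $\varepsilon$, and no inflation or localization is used. For nondegenerate process noise and any globally Lipschitz drift, two particles give a long-time m.s.e. of order $\varepsilon$ once $\varepsilon$ is below an explicit, dimension-dependent level. For linear drifts, the order $\varepsilon d\sqrt{d/N}$ of the bound is optimal among estimators that read $N-1$ linear combinations of the data at a time, chosen independently of the data. For isotropic linear models, the stability threshold is found exactly. For general linear models, one matrix equation decides stability and gives the m.s.e., provided that $N$ is small relative to the effective rank of the process noise and the solution of the equation is not too large. In particular, suppose the process noise is the identity, $k$ orthogonal modes grow at rate $a$, and the others are neutral. As $a\varepsilon\to0$, the critical value of $N-1$ is asymptotic to $(2+k/d)^2a^2\varepsilon^2d$. The number of unstable modes changes it by a factor of at most $9/4$.

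## I. Introduction

The ensemble Kalman filter (EnKF) is normally used with fewer particles than state variables. The empirical covariance is then singular, and at any instant the feedback corrects the estimate only along the span of the ensemble. This suggests a counting rule: unless the covariance is repaired by inflation or localization, the ensemble should be at least as large as the number of unstable modes.

Taghvaei and Mehta [1] used optimal transportation to select one control law among the many exact ones. For a nonsingular covariance, the selected law adds no noise. For a singular covariance, transport maps give way to couplings, and the filter acquires a noise term that acts only in the kernel of the covariance. The error analysis in [1] assumes $N>d$, where this term is absent.

The question studied here is what the kernel noise does for stability. It turns out to keep the span of the ensemble in motion, so that the feedback visits every direction in turn. The motion becomes faster as the observations become more accurate. The counting rule then fails in both directions: two particles can track $d$ unstable modes, and a single unstable mode can require a number of particles proportional to $d$.

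### A. Contributions of this paper

All results concern a fully observed signal and $2\le N\le d$. Stability is meant in the mean square sense.

1. **Accuracy with two particles.** For nondegenerate process noise, a globally Lipschitz drift and sufficiently small $\varepsilon$, the long-time m.s.e. is $O(\varepsilon d\sqrt{d/N})$ for every $N\geq2$. The constants are explicit (Prop. 2).

2. **An exact threshold.** For the drift $x\mapsto ax$ and identity process noise, a necessary and sufficient condition for bounded m.s.e. is obtained for every $a\ge0$, $\varepsilon$, $N$ and $d$ (Prop. 3).

3. **A criterion for general linear models.** Under an explicit smallness condition, which requires $N$ to be small relative to the effective rank of the process noise, a Lyapunov equation with one additional term decides stability and gives the time-averaged m.s.e. (Prop. 4). This yields the formula $(2+k/d)^2a^2\varepsilon^2d$ of the abstract (Cor. 1).

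4. **A matching lower bound.** For linear drifts, the order in Prop. 2 cannot be improved by any estimator that reads the data through rank-$(N-1)$ projections chosen independently of the data (Prop. 5).

### B. Literature survey

The closest accuracy result is due to de Wiljes, Reich and Stannat [2]. For a fully observed signal with Lipschitz drift, they prove that a deterministic EnKF has m.s.e. of order $\varepsilon$, assuming $N>d$. Prop. 2 obtains this order with $N=2$. The use of differential inequalities for the extreme eigenvalues of the covariance is taken from their work.

Time-uniform estimates for stochastic EnKFs are developed in [3]–[5]. For unstable signals, they concern ensembles larger than the dimension. The expectation that a rank-deficient EnKF diverges on an unstable signal is expressed informally, for the perturbed observation form, in [3, Sec. 2.3].

For deterministic dynamics, the required ensemble size is tied to the number of unstable directions in [6] and [7]. In the linear case, recent time-uniform bounds require $N$ to exceed a multiple of the unstable dimension plus an effective rank [8]. Other guarantees for small ensembles use inflation [9], [10] or localization [8], [11]. None of these works gives a stability threshold for an unmodified rank-deficient filter with process noise.

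Several ideas used below come from elsewhere. Treating process noise deterministically inside the ensemble span and randomly outside it was proposed, in discrete time, by Raanes, Carrassi and Bertino [12]. Stabilization of a linear system by random rotation goes back to Arnold, Crauel and Wihstutz [13]. The proofs use perturbed Lyapunov functions in the manner of Blankenship and Papanicolaou [14]. The lower bound is an elementary argument of the kind used in sensor scheduling [15].

### C. Paper outline

Sec. II describes the filter. Sec. III contains the error bound, Sec. IV the stability thresholds, and Sec. V the lower bound. All proofs are in the Appendix.

**Notation:** The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The pseudo-inverse of $\Sigma$ is $\Sigma^+$, and $\preceq$ is the semidefinite order. Throughout, $n:=N-1$.

## II. The Rank Deficiency Issue

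### A. Preliminaries

The signal and the observation take values in $\mathbb R^d$ and satisfy
$$dX_t=f(X_t)\,dt+\sigma_B\,dB_t,\qquad dZ_t=X_t\,dt+\varepsilon\,dW_t. \tag{1}$$
Here $B$ and $W$ are standard Wiener processes, $X_0$ is Gaussian with positive definite covariance, and the three are independent. The drift $f$ has Lipschitz constant $L$, and $R:=\sigma_B\sigma_B^\top$. The *linear case* is $f(x)=Ax$, with $L=\|A\|$. An invertible observation matrix $H$ is covered by running the filter in the coordinates $HX$.

### B. Finite-$N$ filter

The particles $X^1,\dots,X^N$ start from i.i.d. copies of $X_0$ and are driven by copies $B^i$ of $B$. All these copies are independent of one another and of (1). The empirical moments are
$$m=\frac1N\sum_iX^i,\qquad \Sigma=\frac1n\sum_i(X^i-m)(X^i-m)^\top .$$
Let $P$ be the orthogonal projection onto the range of $\Sigma$. Set $P^\perp=I-P$ and $R^\perp=P^\perp RP^\perp$.

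In the linear case, the optimal transport filter of [1, Sec. III-E] is
$$dX^i=Am\,dt+\varepsilon^{-2}\Sigma(dZ-m\,dt)+G(X^i-m)\,dt+P^\perp\sigma_B\,dB^i, \tag{2}$$
where $G$ is any symmetric solution of
$$G\Sigma+\Sigma G=A\Sigma+\Sigma A^\top+R-R^\perp-\varepsilon^{-2}\Sigma^2 .$$

A feedback form is also given in [1], up to terms that do not affect the distribution. Omitting those terms and writing $f(X^i)$ for $AX^i$ gives
$$
\begin{aligned}
dX^i={}&f(X^i)\,dt+(I-\tfrac12P)R\Sigma^+(X^i-m)\,dt+P^\perp\sigma_B\,dB^i\\
&+\varepsilon^{-2}\Sigma\Big(dZ-\frac{X^i+m}2\,dt\Big).
\end{aligned}\tag{3}
$$
In the linear case, every result below holds for both (2) and (3). For nonlinear $f$, the filter is (3). The quantity of interest is
$$\operatorname{mse}(t):=\mathsf E|e_t|^2,\qquad e_t:=m_t-X_t .$$

**Assumption (I):** $2\le N\le d$ and $\operatorname{rank}R\ge N$.

Set $L_*=L$ in the linear case and $L_*=L\sqrt n$ otherwise. Let $\ell_{\max}$ and $\ell_{\min}$ be the largest and smallest nonzero eigenvalues of $\Sigma$.

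**Proposition 1.** Under Assumption (I), the filter has a unique global strong solution, and $\Sigma_t$ has rank $n$ for all $t$. All moments of $e_t$ and $\Sigma_t$ are bounded on finite time intervals. Each $\ell\in\{\ell_{\min},\ell_{\max}\}$ is locally Lipschitz in time, and for almost every $t$,
$$\dot\ell=u^\top Ru+\frac1n\operatorname{Tr}R^\perp-\frac{\ell^2}{\varepsilon^2}+\psi,\qquad|\psi|\le2L_*\sqrt{\ell\,\ell_{\max}}, \tag{4}$$
where $u$ is a unit eigenvector of $\Sigma$ for $\ell$. In the linear case, $\psi=2\ell\,u^\top Au$.

### C. The role of the kernel noise

Equation (4) has no martingale term. The kernel noise moves the eigenvectors of $\Sigma$ at random, but it enters the eigenvalues only through the drift $\frac1n\operatorname{Tr}R^\perp$.

To see why the motion matters, take $A=aI$ with $a\ge0$ and $R=I$, and delete the term $P^\perp\sigma_B\,dB^i$ from (3). The range of $\Sigma$ is then constant. The component $P^\perp e$ is never corrected, and the m.s.e. diverges for every $N\le d$ and every $\varepsilon$. The next two sections show what changes when the term is kept.

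## III. Error Analysis

**Proposition 2.** Let $2\le N\le d$ and $rI\preceq R\preceq I$ for some $r\in(0,1]$. Suppose that
$$\varepsilon L\le\frac r{36}\sqrt{\frac nd}.$$
If $f$ is nonlinear, suppose also that $\varepsilon L\le\frac14\sqrt{r/n}$. Then
$$\limsup_{t\to\infty}\operatorname{mse}(t)\le\frac{36}r\,\varepsilon d\sqrt{\frac dn}. \tag{5}$$

**Remark 1.** The single condition $\varepsilon L\le r/(36\sqrt d)$ implies both hypotheses for every $N$, including $N=2$. No restriction is placed on the number of unstable directions of $f$. The normalization $R\preceq I$ can always be achieved by rescaling the state.

## IV. The Critical Ensemble Size

### A. The isotropic case

**Proposition 3.** Let $2\le N\le d$, $R=I$ and $A=aI$ with $a\ge0$. Put $x=a\varepsilon$. The m.s.e. is bounded in time if and only if
$$9x^2d<n\,(1-2x^2)(1+4x^2). \tag{6}$$
It grows linearly if the two sides are equal, and exponentially if the inequality is reversed. For $a=0$,
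$$\lim_{t\to\infty}\operatorname{mse}(t)=\varepsilon\sqrt{\frac dn}\,\Big(2d-n+\frac{3(d-n)}{2N}\Big). \tag{7}$$

**Remark 2.** There are three regimes.

1. If $x$ is below approximately $1/(3\sqrt d)$, two particles suffice.
2. For larger $x$ with $x^2<1/8$, the right side of (6) must exceed $9x^2d$, so the required $n$ is proportional to $d$. For example, $d=10^6$ unstable modes with $a\varepsilon=10^{-2}$ require exactly $901$ particles.
3. If $x^2\ge1/8$, no $N\le d$ satisfies (6). One must take $N>d$, for which the empirical moments obey the Kalman–Bucy equations [1].

### B. General linear models

Now let $A$ and $R\neq0$ be arbitrary. In particular, $R$ may be singular. Define
$$\lambda=\varepsilon\sqrt{\frac{\operatorname{Tr}R}n},\qquad\bar A=A-\frac R{2\lambda},$$
and, for symmetric $Q$,
$$\mathcal T(Q)=\bar A^\top Q+Q\bar A+\frac{\operatorname{Tr}(QR)}{3\lambda\operatorname{Tr}R}\,R. \tag{8}$$
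The following rate and dimensionless ratio control the approximation:
$$\kappa=\|A\|+\frac{\|R\|}\lambda,\qquad\eta=\frac{\varepsilon^2\kappa}\lambda=\frac{n\|R\|}{\operatorname{Tr}R}+\varepsilon\|A\|\sqrt{\frac n{\operatorname{Tr}R}}.$$

**Proposition 4.** There are universal constants $c,C>0$ with the following property. Consider the linear case with $2\le N\le d$, and let $Q$ be a symmetric matrix such that
$$\omega:=\kappa\|Q\|\sqrt\eta\le c .$$

(i) *Stability.* If $Q\succeq0$ and $\mathcal T(Q)=-I$, then the m.s.e. is bounded. As $T\to\infty$, every limit point of $\frac1T\int_0^T\operatorname{mse}(t)\,dt$ lies within a factor $1\pm C\omega$ of
$$\Big(\frac43+\frac1N\Big)\operatorname{Tr}(QR).$$

(ii) *Divergence.* If $Q$ has a negative eigenvalue and $\mathcal T(Q)\preceq\mu Q-I$ for some $\mu\in(0,\kappa]$, then
$$\liminf_{t\to\infty}e^{-\mu t}\operatorname{mse}(t)>0 .$$

**Remark 3.**

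1. Suppose $\mathcal T(Q)=-I$ and $Q$ is not positive semidefinite. Then $2Q$ satisfies the matrix inequality in (ii) with $\mu=\min\{\kappa,1/(2\|Q\|)\}$. Hence, whenever $\mathcal T(Q)=-I$ has a solution with $\omega\le c/2$, the sign of that solution decides stability. Very near the threshold, $\|Q\|$ is large and the proposition does not apply.

2. A solution $Q\succeq0$ exists if and only if $\bar A$ is Hurwitz and
$$g:=\frac1{3\lambda\operatorname{Tr}R}\int_0^\infty\|\sigma_B^\top e^{t\bar A}\sigma_B\|_F^2\,dt<1 .$$
In that case, $\operatorname{Tr}(QR)=(1-g)^{-1}\int_0^\infty\|e^{t\bar A}\sigma_B\|_F^2\,dt$. Both facts follow by treating the last term of (8) as a forcing term in a Lyapunov equation and then solving for the scalar $\operatorname{Tr}(QR)$.

3. The matrix $\bar A$ is the closed-loop matrix of an observer with the constant gain $R/(2\lambda)$. The small ensemble thus behaves like a 3DVAR scheme whose background covariance is proportional to the process noise covariance. The last term of (8) accounts for the error that the random rotation scatters back into all noisy directions.

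### C. Dependence on the number of unstable modes

**Corollary 1.** For every $\tau\in(0,1)$ there is $x_0>0$, depending only on $\tau$, such that the following holds. Let $2\le N\le d$, $R=I$ and $A=a\Pi$, where $\Pi$ is an orthogonal projection of rank $k\ge1$ and $0<a\varepsilon\le x_0$. Set
$$n_*=\Big(2+\frac kd\Big)^2a^2\varepsilon^2d .$$
The m.s.e. is bounded if $n\ge(1+\tau)n_*$. It diverges exponentially if $n\le(1-\tau)n_*$.

For large $d$ and small $a\varepsilon$, one unstable mode therefore requires about $4a^2\varepsilon^2d$ particles, while $d$ unstable modes require about $9a^2\varepsilon^2d$.

## V. Comparison to Other Low-Rank Estimators

For $A=0$ and $R=I$, the Kalman–Bucy filter has limiting m.s.e. $\varepsilon d$. The additional factor $\sqrt{d/n}$ in (5) and (7) is unavoidable for gains of rank $n$, in the following sense.

**Proposition 5.** Consider the linear case with $R\succeq rI$ and $r>0$. Let $\mathcal G$ be a $\sigma$-field independent of $(X_0,B,W)$, and let $\Pi_t$ be a $\mathcal G$-measurable process of orthogonal projections of rank at most $n$. Suppose $\hat X_t$ is a function of $\mathcal G$ and $\{\int_0^s\Pi_u\,dZ_u:s\le t\}$. Then
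$$\liminf_{t\to\infty}\mathsf E|\hat X_t-X_t|^2\ge\frac{rd}{L+\sqrt{L^2+rn/(d\varepsilon^2)}}. \tag{9}$$

**Remark 4.** In the linear case, the filters (2) and (3) belong to this class with $\Pi_t=P_t$. So do the square-root and perturbed observation EnKFs, because their deviations from the mean do not depend on the data.

Under the hypotheses of Prop. 2, the right side of (9) is at least $0.97\sqrt r\,\varepsilon d\sqrt{d/n}$. For $A=0$ and $R=I$, the limit (7) is at most $11/4$ times the lower bound, for all $N$ and $d$.

## VI. Conclusions & Directions for Future Work

For fully observed signals, the noise that optimal transportation places in the kernel of the covariance stabilizes the filter. In the models of Sec. IV-A and Sec. IV-C, the required ensemble size is governed by $a^2\varepsilon^2d$ and not by a count of unstable modes. Three questions remain open.

1. Under partial observation, the covariance eigenvalues no longer obey the pathwise bounds used here. The analogue of (8) is not established.
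2. The thresholds concern the mean square. The almost sure growth rate of the error is not determined.
3. The square-root and perturbed observation EnKFs also inject noise into the kernel, but their eigenvalues fluctuate. It would be of interest to find their thresholds.

## Appendix A: Proof of Prop. 1

Fix $O\in\mathbb R^{N\times n}$ with orthonormal columns orthogonal to $(1,\dots,1)^\top$. Define
$$\Xi=n^{-1/2}[X^1,\dots,X^N]\,O,\qquad F=n^{-1/2}[f(X^1),\dots,f(X^N)]\,O,$$
$$\tilde B=[B^1,\dots,B^N]\,O,\qquad\bar B=\frac1N\sum_iB^i .$$
The pair $(m,\Xi)$ determines the particles, and $\Sigma=\Xi\Xi^\top$. The matrix $\Gamma=\Xi^\top\Xi$ has the same nonzero eigenvalues as $\Sigma$. The entries of $\tilde B$ are independent standard Wiener processes, independent of $\bar B$.

**1) Evolution equations.** Almost surely, $\Xi_0$ has rank $n$. While this remains true,
$$d\Xi=\mathsf D\,dt+n^{-1/2}P^\perp\sigma_B\,d\tilde B,$$
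where
$$\mathsf D\Xi^\top+\Xi\mathsf D^\top=F\Xi^\top+\Xi F^\top+R-R^\perp-\varepsilon^{-2}\Sigma^2. \tag{10}$$
For (3), the drift is
$$\mathsf D=F+(I-\tfrac12P)R\,\Xi\Gamma^{-1}-\tfrac12\varepsilon^{-2}\Sigma\Xi .$$
For (2), it is $\mathsf D=G\Xi$. This is determined by $P^\perp\mathsf D=P^\perp(A\Xi+R\Xi\Gamma^{-1})$ and by the uniquely solvable equation
$$Y\Gamma+\Gamma Y=\Xi^\top(A\Sigma+\Sigma A^\top+R-\varepsilon^{-2}\Sigma^2)\Xi$$
for $Y=\Xi^\top\mathsf D$. In both cases the coefficients are locally Lipschitz on $\{\operatorname{rank}\Xi=n\}$, so there is a unique local solution.

Itô's formula and (10) give
$$d\Sigma=(F\Xi^\top+\Xi F^\top+R-\varepsilon^{-2}\Sigma^2)\,dt+dM, \tag{11}$$
where
$$dM=n^{-1/2}\big(P^\perp\sigma_B\,d\tilde B\,\Xi^\top+\Xi\,d\tilde B^\top\sigma_B^\top P^\perp\big).$$
Averaging over the particles gives
$$de=(h-\varepsilon^{-2}\Sigma e)\,dt+d\zeta,\qquad h=\frac1N\sum_if(X^i)-f(X), \tag{12}$$
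where $d\zeta=\varepsilon^{-1}\Sigma\,dW+P^\perp\sigma_B\,d\bar B-\sigma_B\,dB$. The process $\zeta$ has zero covariation with $M$, and its covariance rate is
$$D=R+\frac1NR^\perp+\varepsilon^{-2}\Sigma^2 .$$

By the Lipschitz property, $\|F\|_F^2\le\frac1n\sum_i|f(X^i)-f(m)|^2\le L^2\operatorname{Tr}\Sigma$. In the linear case, $F=A\Xi$ and $h=Ae$. In all cases,
$$\|F\|\le L_*\sqrt{\ell_{\max}},\qquad|h|\le L|e|+L\sqrt{\operatorname{Tr}\Sigma}. \tag{13}$$

**2) Eigenvalues.** Since $\Xi^\top P^\perp=0$, the matrix $\Gamma$ has no martingale part:
$$\dot\Gamma=\Xi^\top\mathsf D+\mathsf D^\top\Xi+\tfrac1n(\operatorname{Tr}R^\perp)\,I .$$
Its extreme eigenvalues are therefore locally Lipschitz. At a time of differentiability, $\dot\ell=v^\top\dot\Gamma v$ for a corresponding unit eigenvector $v$.

Put $u=\Xi v/\sqrt\ell$, so that $\Xi^\top u=\sqrt\ell\,v$ and $v^\top\Xi^\top\mathsf Dv=u^\top\mathsf D\Xi^\top u$. Equation (10) now gives (4) with $\psi=2\sqrt\ell\,u^\top Fv$.

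**3) Global existence.** By (4), $\ell_{\max}$ never exceeds the larger of its initial value and a deterministic constant.

By Assumption (I), $\operatorname{Tr}R^\perp$ is at least the sum of the $d-n$ smallest eigenvalues of $R$, which is positive. Hence $\dot\ell_{\min}>0$ whenever $\ell_{\min}$ is sufficiently small, and the rank cannot drop.

For each integer $p\geq 1$, (12) and (13) bound the drift of $|e|^{2p}$ by a constant times $1+|e|^{2p}+\ell_{\max}^{2p}$. Localization and Grönwall's inequality give non-explosion and the moment bounds. In particular, all stochastic integrals in the remaining proofs are true martingales. ∎

## Appendix B: Proof of Prop. 2

Let $\bar\lambda=\varepsilon\sqrt{d/n}$ and $\beta=1/(3\bar\lambda)$. In both the linear and nonlinear cases, the hypotheses give
$$3L\le r\beta/4,\qquad\varepsilon^2L_*^2\le r/16. \tag{14}$$

**1) Upper bound on $\Sigma$.** Since $R\preceq I$, we have $u^\top Ru+\frac1n\operatorname{Tr}R^\perp\le d/n$. With $z=\ell_{\max}/\bar\lambda$, (4) and (14) imply
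$$\bar\lambda\dot z\le\frac dn\Big(1+\frac z2-z^2\Big).$$
The right side is negative for $z\ge3/2$ and decreases quadratically. There is thus a deterministic time after which $z\le3/2$, that is, $\beta\Sigma\preceq\frac12I$. Only such times are considered below.

**2) Lyapunov function.** Let $V=|e|^2-\beta\,e^\top\Sigma e$, so that $\frac12|e|^2\le V\le|e|^2$. By (11) and (12), the drift of $V$ is
$$
\begin{aligned}
&-\beta\,e^\top Re-\varepsilon^{-2}e^\top(2\Sigma-3\beta\Sigma^2)e-2\beta\,e^\top F\Xi^\top e\\
&+2e^\top(I-\beta\Sigma)h+\operatorname{Tr}\big((I-\beta\Sigma)D\big).
\end{aligned}
$$
The first term is at most $-r\beta|e|^2$. The second is at most $-\frac12\varepsilon^{-2}|\Xi^\top e|^2$. By (13) and (14), the remaining three satisfy
$$2\beta|e^\top F\Xi^\top e|\le\frac{|\Xi^\top e|^2}{2\varepsilon^2}+2\beta^2\varepsilon^2L_*^2\ell_{\max}|e|^2\le\frac{|\Xi^\top e|^2}{2\varepsilon^2}+\frac{r\beta}{16}|e|^2,$$
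$$2e^\top(I-\beta\Sigma)h\le3L|e|^2+L\operatorname{Tr}\Sigma\le\frac{r\beta}4|e|^2+\frac d{24},$$
$$\operatorname{Tr}\big((I-\beta\Sigma)D\big)\le\operatorname{Tr}D\le d+\frac d2+\frac{9d}4 .$$
Adding these bounds,
$$\frac d{dt}\mathsf EV\le-\frac23r\beta\,\mathsf EV+4d .$$
Hence $\limsup\mathsf EV\le18d\bar\lambda/r$, and (5) follows. ∎

## Appendix C: Proof of Prop. 3

Equation (4) reduces to $\dot\ell=d/n+2a\ell-\ell^2/\varepsilon^2$. Its positive equilibrium is
$$\ell_*=\varepsilon^2\theta_*,\qquad\varepsilon\theta_*=x+\sqrt{x^2+d/n}.$$
Every positive solution lies between the solutions that start from $0$ and from $+\infty$. Therefore $\|\Sigma_t-\ell_*P_t\|=O(e^{-\nu t})$ for $t\ge1$, for some $\nu>0$ and with a deterministic constant.

Let $p=\mathsf E|e|^2$ and $s=\mathsf E[e^\top\Sigma e]$. By (11) and (12),
$$
\begin{aligned}
\dot p&=2ap-2\varepsilon^{-2}s+\mathsf E\operatorname{Tr}D,\\
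\dot s&=p+(4a-3\theta_*)s+\mathsf E\operatorname{Tr}(\Sigma D)+O(e^{-\nu t})\,p.
\end{aligned}\tag{15}
$$
Consider the polynomial
$$\chi(z)=z^2-(3\theta_*-2a)z+2\varepsilon^{-2}.$$
It satisfies $\chi(0)>0$ and $\chi(1/\ell_*)=(1-d/n)/\ell_*^2<0$. Its smaller root $\beta$ therefore lies in $(0,1/\ell_*)$.

For large $t$, the quantity $y=p-\beta s$ is consequently bounded above and below by positive multiples of $p$. Using $\chi(\beta)=0$ in (15) gives
$$\dot y=\big(2a-\beta+O(e^{-\nu t})\big)y+\mathsf E\operatorname{Tr}\big((I-\beta\Sigma)D\big).$$
The last term converges to a positive constant. Thus $y$ is bounded if $2a<\beta$, grows linearly if $2a=\beta$, and grows exponentially if $2a>\beta$.

Because $\theta_*>2a$, the point $2a$ lies to the left of the vertex of $\chi$. So $\beta-2a$ has the sign of
$$\varepsilon^2\chi(2a)=2\Big(1+x^2-3x\sqrt{x^2+d/n}\Big).$$
Comparing the squares of $1+x^2$ and $3x\sqrt{x^2+d/n}$ gives (6).

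For $a=0$, the coefficient matrix in (15) is Hurwitz, and $\ell_*=\varepsilon\sqrt{d/n}$. The two forcing terms converge to $b_1=2d+(d-n)/N$ and $b_2=\ell_*(n+d)$. Hence $p\to\frac32\ell_*b_1-b_2$, which is (7). ∎

## Appendix D: Proof of Prop. 4

In this appendix, $C$ and the constants in $O(\cdot)$ are universal. Put
$$\theta=\lambda/\varepsilon^2,\qquad U=\Sigma/\lambda,\qquad\tilde R=R/\lambda,\qquad\tilde R^\perp=R^\perp/\lambda .$$
Then $\kappa=\eta\theta$, $\operatorname{Tr}\tilde R=n\theta$, and $\|A\|,\|\bar A\|,\|\tilde R\|\le\kappa$. For a symmetric matrix $Q$, write
$$q=\frac{\operatorname{Tr}(QR)}{\operatorname{Tr}R},\qquad\hat q=\frac{\operatorname{Tr}(QU)}n .$$

**1) Consequences of the hypotheses.** In case (i), evaluate $\mathcal T(Q)=-I$ on an eigenvector for the smallest eigenvalue of $Q$. Since $q\ge0$, this gives
$$Q\succeq I/(2\kappa). \tag{16}$$

In case (ii), replace $Q$ by $-Q$ for the rest of the proof. Then $\mathcal T(Q)\succeq\mu Q+I$, and the largest eigenvalue $\nu$ of $Q$ is positive. Let $v$ be a corresponding unit eigenvector. Since $q\le\nu$,
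$$1\le v^\top\mathcal T(Q)v\le3\kappa\nu. \tag{17}$$

In both cases $\kappa\|Q\|\ge1/3$. Taking $c$ small therefore ensures that $\eta\le1/10$. Then $\operatorname{rank}R\ge\operatorname{Tr}R/\|R\|\ge10n$, so Assumption (I) holds.

**2) The spectrum of $U$.** The quantity $u^\top Ru+\frac1n\operatorname{Tr}R^\perp$ differs from $\frac1n\operatorname{Tr}R$ by at most $\|R\|$. By (4), the extreme nonzero eigenvalues $z$ of $U$ satisfy
$$|\dot z-\theta(1-z^2)|\le2\eta\theta\max(1,z).$$
Thus $\dot z$ is bounded below by a positive constant on $(0,1-2\eta]$. On $[1+2\eta,\infty)$, it is bounded above by a negative quadratic. There is therefore a deterministic $t_0$ such that
$$\|U_t-P_t\|\le2\eta\qquad(t\ge t_0). \tag{18}$$
From now on, $t\ge t_0$.

**3) Perturbed quadratic forms.** Let $\mathcal L$ denote the Itô drift of a function of $U$. By (11),
$$\mathcal LU=AU+UA^\top+\tilde R-\theta U^2. \tag{19}$$
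For a symmetric matrix $K=K(U)$, define
$$\mathcal AK=\mathcal LK+(A-\theta U)^\top K+K(A-\theta U).$$
By (12),
$$\frac d{dt}\mathsf E[e^\top Ke]=\mathsf E[e^\top(\mathcal AK)e]+\mathsf E\operatorname{Tr}(KD). \tag{20}$$

The proof rests on the following choice of $K$:
$$K_0=(I-\tfrac12U)Q(I-\tfrac12U)+\frac q{12}U+\frac{\hat q}{4\theta}\tilde R,$$
$$K_\pm=K_0\pm\sqrt\eta\,J,\qquad J=\|Q\|\,U+\frac{QUQ}{\|Q\|}.$$

**Lemma 1.** For $t\ge t_0$ and $0\le\mu\le\kappa$, we have $\|K_\pm\|\le C\|Q\|$ and
$$(\mathcal A-\mu)K_+\preceq\mathcal T(Q)-\mu Q+C\omega I,$$
$$(\mathcal A-\mu)K_-\succeq\mathcal T(Q)-\mu Q-C\omega I .$$

*Proof.* By homogeneity, assume $\|Q\|=1$. The norm bound follows from (18). Write $Y\simeq Y'$ if, for all $w\in\mathbb R^d$,
$$|w^\top(Y-Y')w|\le C\kappa\big(|w||Uw|+|w||UQw|+\eta|w|^2\big).$$
A matrix of the form $EU$, $EP$ or $EUQ$ with $\|E\|=O(\kappa)$ is $\simeq0$, and so is its transpose. Also, by (18), $\theta(U^2-U)=\theta(U-P)U$ with $\|\theta(U-P)\|\le2\kappa$.

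These observations and (19) give
$$
\begin{aligned}
\mathcal AQ&=A^\top Q+QA-\theta(UQ+QU),\\
\mathcal AU&\simeq\tilde R-3\theta U,\\
\mathcal A(UQ+QU)&\simeq\tilde RQ+Q\tilde R-2\theta(UQ+QU+UQU).
\end{aligned}\tag{21}
$$

The drift of $UQU$ contains the Itô correction
$$\frac{dM\,Q\,dM}{\lambda^2\,dt}=\hat q\tilde R^\perp+\frac{\operatorname{Tr}(Q\tilde R^\perp)}nU+\frac{\tilde R^\perp QU+UQ\tilde R^\perp}n .$$
Since $\tilde R^\perp-\tilde R=-P\tilde R-\tilde RP+P\tilde RP$, we have $\tilde R^\perp\simeq\tilde R$ and $\frac1n\operatorname{Tr}(Q\tilde R^\perp)=\theta q+O(\kappa)$. Apart from this correction, the only terms of $\mathcal A(UQU)$ that are not $\simeq0$ are $-2\theta(U^2QU+UQU^2)$. Therefore
$$\mathcal A(UQU)\simeq\hat q\tilde R+\theta qU-4\theta UQU. \tag{22}$$

Since $U$ has rank $n$, (18) and (19) give
$$\mathcal L\hat q=\theta(q-\hat q)+O(\kappa). \tag{23}$$
Using $\|\tilde R\|/\theta\le\eta$, it follows that
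$$\mathcal A(\theta^{-1}\hat q\tilde R)\simeq(q-\hat q)\tilde R. \tag{24}$$

Combine the three lines of (21), then (22) and (24), with the weights $1,\frac q{12},-\frac12,\frac14,\frac14$ in that order. All terms proportional to $\theta$ cancel, as do those containing $\hat q$. What remains is
$$\mathcal AK_0\simeq A^\top Q+QA-\tfrac12(\tilde RQ+Q\tilde R)+\tfrac q3\tilde R=\mathcal T(Q).$$
Moreover, $\mu K_0\simeq\mu Q$.

The remainder is absorbed by $J=U+QUQ\succeq0$. By (19),
$$
\begin{aligned}
w^\top(\mathcal A-\mu)J\,w&\le C\kappa|w|^2-3\theta|Uw|^2-\theta|UQw|^2+2\theta|Uw||UQw|\\
&\le C\kappa|w|^2-\tfrac\theta2\big(|Uw|^2+|UQw|^2\big).
\end{aligned}
$$
Young's inequality and $\kappa=\eta\theta$ give
$$C\kappa|w|\big(|Uw|+|UQw|\big)\le\frac{\sqrt\eta\,\theta}2\big(|Uw|^2+|UQw|^2\big)+C^2\kappa\sqrt\eta\,|w|^2 .$$
Adding or subtracting $\sqrt\eta\,(\mathcal A-\mu)J$ now yields the two inequalities. ∎

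**4) Proof of (i).** Let $V_\pm=\mathsf E[e^\top K_\pm e]$. By (20) and Lemma 1 with $\mu=0$,
$$
\begin{aligned}
\dot V_+&\le-(1-C\omega)\operatorname{mse}+\mathsf E\operatorname{Tr}(K_+D),\\
\dot V_-&\ge-(1+C\omega)\operatorname{mse}+\mathsf E\operatorname{Tr}(K_-D).
\end{aligned}\tag{25}
$$
By (16) and (18), $I/(C\kappa)\preceq K_+\preceq C\|Q\|I$, and $D$ is bounded. For small $c$, the first inequality in (25) shows that $V_+$ is bounded. Hence the m.s.e. and $V_-$ are bounded as well.

It remains to evaluate the forcing. Here
$$D=R+\frac1NR^\perp+\frac{\operatorname{Tr}R}n\,U^2 .$$
The matrix $K_\pm-Q$ is the sum of a matrix with rank $O(n)$ and norm $O(\|Q\|)$, and a matrix with norm $O(\eta\|Q\|)$. The matrix $R-R^\perp$ has rank at most $2n$, and $n\|R\|\le\eta\operatorname{Tr}R$. Consequently,
$$\operatorname{Tr}\Big(K_\pm\big(R+\tfrac1NR^\perp\big)\Big)=\Big(1+\frac1N\Big)\operatorname{Tr}(QR)+O(\eta\|Q\|\operatorname{Tr}R).$$
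By (18),
$$\frac1n\operatorname{Tr}(K_\pm U^2)=\frac{\hat q}4+\frac q{12}+O(\sqrt\eta\,\|Q\|).$$
By (23) and homogeneity, $\limsup_t|\mathsf E\hat q-q|\le C\eta\|Q\|$. Finally, (16) gives $\operatorname{Tr}R\le2\kappa\operatorname{Tr}(QR)$. For large $t$, these estimates combine to
$$\mathsf E\operatorname{Tr}(K_\pm D)=\big(1+O(\omega)\big)\Big(\frac43+\frac1N\Big)\operatorname{Tr}(QR).$$
Averaging (25) over time proves (i).

**5) Proof of (ii).** Let $\Phi_{t,s}$ be the transition matrix of $A-\theta U_t$. Since $U\succeq0$, it satisfies $\|\Phi_{t,s}\|\le e^{\|A\|(t-s)}$.

In the linear case, $\Xi$ is independent of $(X_0,B,W)$. By (12), $e_t$ equals $-\Phi_{t,0}X_0$ plus a term that is, jointly with $\Phi_{t,0}$, independent of $X_0$. Thus
$$\operatorname{mse}(t)\ge\lambda_{\min}(\operatorname{Cov}X_0)\,\mathsf E\|\Phi_{t,0}\|^2. \tag{26}$$

For small $c$, Lemma 1 gives $(\mathcal A-\mu)K_-\succeq0$. For any $s\ge t_0$, the process
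$$e^{-\mu t}\,v^\top\Phi_{t,s}^\top K_-(U_t)\Phi_{t,s}v,\qquad t\ge s,$$
is therefore a submartingale.

Next, $s$ is chosen so that this process starts from a positive value with positive probability. Since $Qv=\nu v$,
$$v^\top K_-v\ge\nu-C\|Q\|\,(v^\top Uv+\eta).$$
By (18) and (19),
$$\frac d{dt}\mathsf E[v^\top Uv]\le C\kappa-\frac45\theta\,\mathsf E[v^\top Uv].$$
So $\mathsf E[v^\top U_sv]\le C\eta$ for large $s$. For such an $s$, (17) gives
$$\mathsf E[v^\top K_-(U_s)v]\ge\frac1{3\kappa}-C\eta\|Q\|>0,$$
because $\kappa\eta\|Q\|\le\omega\le c$. The event $S=\{v^\top K_-(U_s)v>0\}$ thus has positive probability.

Let $\rho=1/|\Phi_{s,0}^{-1}v|$. This variable is positive, bounded and measurable at time $s$, and $\|\Phi_{t,0}\|\ge\rho\,|\Phi_{t,s}v|$. The submartingale property gives
$$C\|Q\|\,\mathsf E\|\Phi_{t,0}\|^2\ge e^{\mu(t-s)}\,\mathsf E\big[\mathbf 1_S\,\rho^2\,v^\top K_-(U_s)v\big].$$
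The last expectation is positive. Together with (26), this proves (ii). ∎

## Appendix E: Proof of Cor. 1

The case $k=d$ follows from (6). Let $k<d$, and put
$$\phi=\frac kd,\qquad\gamma=\frac1{2\lambda}=\frac1{2\varepsilon}\sqrt{\frac nd},\qquad\Delta=2\gamma-(2+\phi)a .$$
Then $\kappa=a+2\gamma$ and $\sqrt{n/n_*}=2\gamma/((2+\phi)a)$. Constants with subscript $\tau$ depend only on $\tau$.

On matrices $Q=\alpha_1\Pi+\alpha_2(I-\Pi)$, the operator $\mathcal T$ acts on $(\alpha_1,\alpha_2)^\top$ through
$$\mathsf M=\begin{pmatrix}2(a-\gamma)+\frac23\gamma\phi&\frac23\gamma(1-\phi)\\[2pt]\frac23\gamma\phi&-\frac23\gamma(2+\phi)\end{pmatrix},\qquad\det\mathsf M=\frac43\gamma\Delta .$$

**1) The case $n\ge(1+\tau)n_*$.** Here $\Delta\ge c_\tau\gamma$ and $a<\gamma$. The positive definite matrix
$$Q=\frac3{2\Delta}\Big(\Pi+\Big(1-\frac a\gamma\Big)(I-\Pi)\Big)$$
solves $\mathcal T(Q)=-I$. Since $\kappa\le3\gamma$ and $\eta\le\frac32n/d$, we have $\omega\le C_\tau\sqrt{n/d}$.

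Prop. 4(i) therefore applies when $n/d\le\delta_\tau$, for some $\delta_\tau>0$. When $n/d>\delta_\tau$, Prop. 2 applies, provided that $x_0\le\sqrt{\delta_\tau}/36$.

**2) The case $n\le(1-\tau)n_*$.** Here $-\Delta\ge c_\tau a$ and $\gamma\le\frac32a$. The eigenvalues of $\mathsf M$ satisfy $\mu_1>0>\mu_2$. By Gershgorin's theorem, they lie in $[-\frac83\gamma,2a]$. The determinant then gives $\mu_1\ge|\Delta|/2$.

Take $\mu=\mu_1/2$, so that $\mu\le a\le\kappa$, and solve $(\mathsf M-\mu)\alpha=-(1,1)^\top$. Both eigenvalues of $\mathsf M-\mu$ have modulus at least $c_\tau a/4$, and its entries are $O(a)$. Hence $|\alpha|\le C_\tau/a$.

The off-diagonal entries of $\mathsf M$ are positive, so $\mu_1$ has a left eigenvector with positive entries. Multiplying the equation by this vector shows that some $\alpha_j$ is negative.

The corresponding $Q$ thus has a negative eigenvalue and satisfies $\mathcal T(Q)=\mu Q-I$. Since $\kappa\le4a$ and $\eta\le4a\varepsilon$, we have $\omega\le C_\tau\sqrt{a\varepsilon}$. Prop. 4(ii) applies when $x_0$ is small. ∎

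## Appendix F: Proof of Prop. 5

Condition on $\mathcal G$. The available data are a function of the observation process with increments $\Pi_tX_t\,dt+\varepsilon\,dW_t$. The conditional m.s.e. of $\hat X_t$ is therefore at least $\operatorname{Tr}S_t$, where $S_t$ is the Kalman–Bucy covariance for this observation:
$$\dot S=AS+SA^\top+R-\varepsilon^{-2}S\Pi_tS,\qquad S_0=\operatorname{Cov}X_0 .$$
Let $y=\frac1d\operatorname{Tr}S^{-1}$. Then
$$\dot y=\frac1d\operatorname{Tr}\big(-2AS^{-1}-S^{-1}RS^{-1}+\varepsilon^{-2}\Pi_t\big)\le2Ly-ry^2+\frac n{d\varepsilon^2}.$$
By comparison, $y$ is bounded above by a deterministic function that converges to
$$\frac1r\Big(L+\sqrt{L^2+rn/(d\varepsilon^2)}\Big).$$
Since $\operatorname{Tr}S\ge d/y$, the bound (9) follows. ∎
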